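# A Short Proof of the Regret Bounds for Multi-agent Bandits with Minimum Reward Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Manupriya, Himanshu, Jagarlapudi and Ghalme introduced RewardFairUCB, a multi-agent bandit algorithm that maximizes social welfare while promising each agent a fraction of her best mean reward. Their main result is a social welfare regret of $\tilde O(\sqrt T)$ together with a fairness regret of $\tilde O(T^{3/4})$.

We prove both bounds at once, in under a page, for the unmodified algorithm and every feasible instance. The only tail bound used is Markov's inequality. We round the confidence radius to a grid and count inaccurate rounds in expectation, so no event has to hold over the whole horizon. The factor $\log T$ in both bounds improves to $\sqrt{\log T}$.

We also derive the explicit expressions of the original theorems. These need qualifications at extreme parameter values, and we show by examples that the qualifications cannot be dropped.

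## 1 Introduction

A stochastic multi-armed bandit offers a learner $m$ arms with unknown reward distributions. In each of $T$ rounds she pulls one arm and sees its reward. In the multi-agent version (MA-MAB) of Hossain, Micha and Shah [6], a pull pays a separate reward to each of $n$ agents, who may disagree about which arm is best.

Consider a canteen that serves one dish a day. Always serving the dish with the highest total rating may leave some diners with nothing they like. Manupriya et al. [8] rule this out by promising agent $i$ a fraction $C_i$ of the mean reward of her favorite arm. The learner is judged both on the welfare she loses and on how far she falls short of these promises. Their algorithm, RewardFairUCB, makes both losses sublinear. This paper gives a simpler proof of that result.

### 1.1 Related Work

The closest work is [8, Theorems 3 and 4], and we know of no other proof of these theorems. That proof has three ingredients:

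- an optimism lemma, proved by Hoeffding's inequality;
- a martingale lemma of Wang et al. [10], proved by the Azuma–Hoeffding inequality;
- a summation lemma, proved by Cauchy–Schwarz.

It then bounds the two regrets separately and tunes a failure probability in each bound.

It also applies Hoeffding's inequality at random sample sizes, and uses a one-round estimate for all rounds at once. The usual justification is a union bound over sample sizes. With the algorithm's confidence radius, this bounds the failure probability only by about $1/4$, which gives linear regret. One can instead add the peeling argument of Garivier [5], which applies a maximal inequality on geometric blocks of sample sizes.

Our proof needs no Hoeffding, Azuma or maximal inequality, and has no failure probability to tune. It does rely on known ideas.

- Optimistic linear programs for constrained bandits were analyzed by Agrawal and Devanur [1]. See [3, 4] for violations counted round by round. Our inequality (2) is the optimism step of these works and of [8].
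- Lemma 1 is a crude relative of peeling [5] and of the method of mixtures [2, 7]. Its estimate is weaker than Garivier's, but it suffices here and is quicker to prove.
- Working in expectation and sorting the confidence widths are devices found in Russo and Van Roy [9].

### 1.2 Main Results and Organization of the Paper

Section 2 describes the model. Section 3 proves the only lemma, and Section 4 deduces both regret bounds (Theorem 1). These two sections are the whole proof. Corollary 1 converts Theorem 1, by arithmetic, into the expressions printed in [8]. Section 5 explains the side conditions of that corollary and is not used in the upper bounds.

| | Social welfare regret | Fairness regret | Remark |
|---|---|---|---|
| Stated in [8] | $O(\sqrt T\log T)$ | $O(T^{3/4}\log T)$ | Assumes $T\ge 32n^2\sigma^2$ |
| Theorem 1 | $O(\sqrt{T\log T})$ | $O(T^{3/4}\sqrt{\log T})$ | Explicit for all $n,m,T,\sigma$ |

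*Table 1: Dependence of the guarantees for RewardFairUCB on the horizon.*

## 2 Setting and Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\Delta_m$ be the set of distributions on $[m]$. Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the all-ones vector, and $|x|_+=\max\{x,0\}$. Logarithms are natural.

An instance $\langle A,C,T\rangle$ consists of the following.

- An unknown matrix $A\in[0,1]^{n\times m}$ of mean rewards, with rows $A_i$ and row maxima $A_i^\star=\max_j A_{i,j}$.
- A known diagonal matrix $C$ with entries $C_i\in[0,1]$. We put $C_{\max}=\max_i C_i$.
- A known horizon $T$.

In round $t$, the learner uses the past to choose $\pi^t\in\Delta_m$ and pulls an arm $j_t\sim\pi^t$. She then observes, for every agent $i$, a fresh reward $X_i^t$ drawn from the distribution of the pair $(i,j_t)$.

**Definition 1 (Sub-Gaussian Rewards).** The rewards are $\sigma$-sub-Gaussian if the reward $X$ of each pair $(i,j)$ satisfies $\mathbb E\, e^{\lambda(X-A_{i,j})}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

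We assume this throughout, with $\sigma>0$ known.

**Definition 2 (Fairness and Fairness Regret).** A distribution $\pi$ is *fair* if $A\pi\ge CA^\star$. An instance is *feasible* if it has a fair distribution. The fairness regret is
$$\mathcal R_{\rm FR}(T)=\sum_{t=1}^T\sum_{i=1}^n\big|C_iA_i^\star-\langle A_i,\pi^t\rangle\big|_+ .$$

### 2.1 Social Welfare under the Fairness Guarantee

For a feasible instance, the benchmark $\pi^*$ is a solution of
$$\textbf{P1:}\qquad \max_{\pi\in\Delta_m}\ \mathbf 1^\top A\pi\quad\text{subject to}\quad A\pi\ge CA^\star .$$

**Definition 3 (Social Welfare Regret).**
$$\mathcal R_{\rm SW}(T)=\sum_{t=1}^T\mathbf 1^\top A(\pi^*-\pi^t).$$

Any single round contributes at most $n$ to either regret.

Let $N_j^t$ be the number of pulls of arm $j$ before round $t$, and let $\widehat A^t_{i,j}$ be agent $i$'s average reward over those pulls. Put
$$L=\log(8mnT),\qquad \varepsilon_j^t=\sigma\sqrt{2L/N_j^t},\qquad M=T^{1/4}\sqrt L .$$
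Here $\varepsilon_j^t$ is the confidence radius of [8, Algorithm 2].

## 3 Warmup: One Entry in One Round

A Chernoff bound for $\widehat A^t_{i,j}$ would ideally use the exponent $\varepsilon_j^t/\sigma$, but this exponent is random. Rounding it costs a factor $e$ and leaves at most $M$ possible values.

**Lemma 1.** *For any strategy, any round $t\le T$, and any pair $(i,j)$,*
$$\mathbb P\Big(N_j^t\ge\sqrt T\ \text{ and }\ |\widehat A^t_{i,j}-A_{i,j}|>\varepsilon_j^t\Big)\le\frac{M}{mnT}.$$

*Proof.* Write $N=N_j^t$ and
$$S=\sum_{s<t:\ j_s=j}\frac{X_i^s-A_{i,j}}{\sigma},\qquad W_\lambda=e^{\lambda S-\lambda^2N/2}.$$
For fixed $\lambda$, the variable $W_\lambda$ is a product with one factor for each earlier round. Given the past and the arm pulled, each factor has mean at most $1$, by Definition 1. Hence $\mathbb E\,W_\lambda\le1$.

Put $\rho=\sqrt{2L/N}$ and $h=\sqrt{2/T}$. On the event in question, $|S|>N\rho$. Also $\sqrt T\le N\le T$, so $h\le\rho\le Mh$. Round $\rho$ down to a multiple $r$ of $h$, and let $\lambda=\pm r$ have the sign of $S$. Then
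$$\log W_\lambda\ \ge\ N\Big(r\rho-\frac{r^2}2\Big)\ =\ L-\frac N2(\rho-r)^2\ \ge\ L-1 .$$
Thus $W_\lambda\ge e^{L-1}$ for one of the fixed values $\lambda=\pm h,\dots,\pm\lfloor M\rfloor h$. By Markov's inequality and a union bound, this has probability at most $2Me^{1-L}=eM/(4mnT)$. ∎

## 4 The Algorithm and Analysis

**Algorithm RewardFairUCB** [8, Algorithm 2].

1. In rounds $t\le t':=m\lceil\sqrt T\rceil$, pull the arms cyclically.
2. In each later round $t\le T$, set
$$\overline A_{i,j}=\widehat A^t_{i,j}+\varepsilon_j^t,\qquad \underline A_{i,j}=\widehat A^t_{i,j}-\varepsilon_j^t,\qquad \underline A_i^\star=\max_j\underline A_{i,j},$$
and pull an arm drawn from a solution $\pi^t$ of
$$\textbf{P2:}\qquad \max_{\pi\in\Delta_m}\ \mathbf 1^\top\overline A\pi\quad\text{subject to}\quad\overline A\pi\ge C\underline A^\star .$$

No action is specified in [8] for rounds in which P2 is infeasible. Our upper bounds hold whatever is done in such rounds.

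**Theorem 1.** *On every feasible instance, RewardFairUCB satisfies*
$$\mathbb E\,\mathcal R_{\rm SW}(T)\le nB,\qquad \mathbb E\,\mathcal R_{\rm FR}(T)\le nB+2\sigma\sqrt{2L}\;T^{3/4}\sum_{i=1}^n C_i ,$$
*where*
$$B=m\lceil\sqrt T\rceil+T^{1/4}\sqrt L+4\sigma\sqrt{2mTL}.$$

*Proof.* For $t>t'$, let $w_t=\sum_j\pi_j^t\varepsilon_j^t$. This is the conditional mean of $\varepsilon^t_{j_t}$ given the past. Among the positive integers $N^t_{j_t}$ with $t>t'$, each value occurs at most once per arm. The $k$-th smallest is therefore at least $k/m$, and
$$\mathbb E\sum_{t>t'}w_t=\mathbb E\sum_{t>t'}\varepsilon_{j_t}^t\le\sum_{k=1}^T\sigma\sqrt{\frac{2mL}{k}}\le2\sigma\sqrt{2mTL}.\tag{1}$$

After round $t'$ every count is at least $\sqrt T$, so every radius is at most $\eta:=\sigma\sqrt{2L}\,T^{-1/4}$. Call round $t$ *good* if $t>t'$ and $\underline A\le A\le\overline A$ in that round. Summing Lemma 1 over $i$, $j$ and $t$ shows that the expected number of other rounds is at most $t'+M$. Each of them adds at most $n$ to either regret.

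In a good round,
$$\overline A\pi^*\ \ge\ A\pi^*\ \ge\ CA^\star\ \ge\ C\underline A^\star ,\tag{2}$$
so $\pi^*$ is feasible for P2. Since $\overline A_{i,j}-\underline A_{i,j}=2\varepsilon_j^t$, we also have $A\pi^t+2w_t\mathbf 1\ge\overline A\pi^t$ and $\underline A^\star\ge A^\star-2\eta\mathbf 1$. The optimality and the feasibility of $\pi^t$ now give, respectively,
$$\mathbf 1^\top A\pi^t+2nw_t\ \ge\ \mathbf 1^\top\overline A\pi^t\ \ge\ \mathbf 1^\top\overline A\pi^*\ \ge\ \mathbf 1^\top A\pi^*,$$
$$A\pi^t+2w_t\mathbf 1\ \ge\ \overline A\pi^t\ \ge\ C\underline A^\star\ \ge\ CA^\star-2\eta\, C\mathbf 1 .$$
So a good round adds at most $2nw_t$ to the welfare regret, and at most $2nw_t+2\eta\sum_iC_i$ to the fairness regret. Sum over the rounds and apply (1). ∎

Theorem 1 gives the rates $\tilde O(\sqrt T)$ and $\tilde O(T^{3/4})$ uniformly in $A$ and $C$, with no condition on the horizon. The expressions of [8, Theorems 3 and 4] follow from it by the arithmetic in Appendix A.

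**Corollary 1.** *Let the instance be feasible, with $T\ge32n^2\sigma^2$.*

1. *If $n\le e^{6\sqrt T}$, and either $\sigma\le1$ or $T\ge e^{2m}$, then*
$$\mathbb E\,\mathcal R_{\rm SW}(T)\le4n\sqrt{2T}\,\big(\sigma\log(2m^2T)+m+\sigma\big).\tag{3}$$
2. *There is a constant $\kappa$, depending only on $\sigma$ and $C_{\max}$, such that*
$$\mathbb E\,\mathcal R_{\rm FR}(T)\le6nC_{\max}\sigma T^{3/4}\log(2m^2T)+\kappa\, mn\sqrt T.\tag{4}$$

For $10^{-28}\le\sigma\le1$, bound (3) holds under the hypothesis $T\ge32n^2\sigma^2$ alone (see Appendix A). This includes rewards in $[0,1]$, with $\sigma=1/2$. For any fixed $n$, $m$ and $\sigma$, it holds for all large $T$.

## 5 Regret Lower Bounds

In [8], bound (3) is stated without our side conditions, and the last term of (4) is written $mn\,O(\sqrt T)$. We do not claim that our conditions are sharp, but none of them can simply be omitted.

**Theorem 2.** *There are feasible instances with $T\ge32n^2\sigma^2$ and $\sum_iC_i\le1$ showing each of the following.*

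1. *Bound (3) can fail when $\sigma$ and $m$ are large.*
2. *Bound (3) can fail when $\sigma\le1$ and $n$ is very large in terms of $T$, for some choice of action in rounds where P2 is infeasible.*
3. *The constant $\kappa$ in (4) cannot be independent of $C_{\max}$.*

*Proof Outline.* In the first case, wide confidence intervals force a regret of order $\sigma\sqrt{mT}$, which (3) does not allow. In the second, among very many agents some estimate is inaccurate with constant probability, and P2 becomes infeasible. In the third, an agent with a very small $C_i$ is shortchanged by about one confidence radius in every round. Appendix B has the full proofs.

## 6 Discussion and Future Work

The three terms of $B$ pay for forced exploration, inaccurate rounds, and the radii of the arms actually pulled. These costs are common to both regrets. The extra $T^{3/4}$ in the fairness regret enters only through $\underline A^\star\ge A^\star-2\eta\mathbf 1$, because an agent's favorite arm need not be pulled again after exploration. Whether another algorithm can lower this term while keeping $\tilde O(\sqrt T)$ welfare regret is a question raised in [8], and we do not address it.

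## Appendix A: Proof of Corollary 1

Put $\ell=\log(2m^2T)$. The hypothesis $T\ge32n^2\sigma^2$ gives
$$L\le\tfrac32\ell+\log(1/\sigma).$$
If $m=1$, both regrets vanish. If $T\le32m^2$, both are at most $nT\le4mn\sqrt{2T}$, which gives (3), and gives (4) for any $\kappa\ge6$. So assume $m\ge2$ and $T>32m^2$.

Suppose that $n\le e^{6\sqrt T}$. Since $8mT\le T^2\le e^{2\sqrt T}$, we have $L\le8\sqrt T$. Each of the first two terms of $B$ is then at most $m\sqrt{2T}$, so by the AM–GM inequality
$$B\ \le\ \sqrt{2T}\,\big(2m+4\sigma\sqrt{mL}\big)\ \le\ \sqrt{2T}\,\big(4m+2\sigma^2L\big).\tag{5}$$
The supposition is automatic when $\sigma\ge10^{-28}$, because $n\le\sqrt{T/32}/\sigma$ and $\sqrt T>11$.

**Part 1.** If $\sigma\le1$, then $\sigma L\le\frac32\ell+1$, and the second bound in (5) gives (3). If $\sigma>1$ and $T\ge e^{2m}$, then $L\le\frac32\ell$ and $m\le\ell/2$. Hence $\sqrt{mL}\le\ell$, and the first bound in (5) gives (3).

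**Part 2.** If $C_{\max}=0$, the fairness regret vanishes. Otherwise take
$$\kappa=\max\{6,\ 1/\sigma,\ 8\sigma^2/C_{\max}^2\}.$$
If $\sqrt T\le\kappa$, the trivial bound $nT$ suffices. If $\sqrt T>\kappa$, then $n\le T$, $L\le2\ell$ and $2\sqrt2\,\sigma\le C_{\max}T^{1/4}$. So (5) applies and gives
$$nB\le6mn\sqrt T+2nC_{\max}\sigma T^{3/4}\ell .$$
The remaining term in Theorem 1 is at most $4nC_{\max}\sigma T^{3/4}\ell$. ∎

## Appendix B: Proof of Theorem 2

Constant rewards are $\sigma$-sub-Gaussian for every $\sigma$. In each instance below at most one $C_i$ is nonzero, so the instance is feasible.

**Part 1.** Take $n=1$, $C=0$, $\sigma=m\ge32$ and $T=m^3$. Arm 1 always pays $1$, and the other arms always pay $1/2$. The constraint of P2 is vacuous, so after exploration the algorithm pulls only arms that maximize $\overline A_{1,j}$.

In every round some arm has count at most $m^2$, and hence $\overline A_{1,j}\ge\frac12+\sqrt{2L}$. Once $N_1^t\ge4m^2$, we have $\overline A_{1,1}\le1+\frac12\sqrt{2L}$, which is smaller. So arm 1 is pulled at most $4m^2$ times, and the expected regret is at least $(m^3-4m^2)/2$. The right side of (3) is $O(m^{5/2}\log m)$.

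**Part 2.** Take $m=2$ and fix a large $T$ divisible by $4$. Let $n$ be even and tend to infinity, with $\sigma=1/n$. Implied constants in this part may depend on $T$.

For $s\in[T]$, put $a_s=\sqrt{2(L+1)/s}$. Let $Y$ take each of the values $\pm a_s$ with probability $p_s=(1-1/T)e^{-a_s^2/2}$, and let $Y=0$ otherwise. The $a_s$ and the gaps between them tend to infinity with $n$. For $|\lambda|\le T$,
$$\mathbb E\,e^{\lambda Y}\le1+\lambda^2\sum_sp_sa_s^2e^{Ta_s}=1+o(1)\lambda^2 .$$
Uniformly for $|\lambda|>T$,
$$e^{-\lambda^2/2}\,\mathbb E\,e^{\lambda Y}\le e^{-T^2/2}+\Big(1-\frac1T\Big)\sum_{s,\pm}e^{-(\lambda\pm a_s)^2/2}\le e^{-T^2/2}+1-\frac1T+o(1).$$
Thus $Y$ is $1$-sub-Gaussian for large $n$.

Agents $i\le n/2$ receive the constant rewards $(1,\frac12)$ from the two arms. The others receive $(\sigma^2+\sigma Y,\ \sigma^2)$, with independent copies of $Y$. Set $C_1=1$ and all other $C_i=0$. Then $\pi^*=(1,0)$, and each pull of arm 2 costs $n/4$. Let the algorithm pull arm 2 whenever P2 is infeasible.

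Draw all samples in advance. Let $E$ be the event that, for some agent $i>n/2$ and some $s\in[T/4,T/2]$, her first $s$ copies of $Y$ all equal $-a_s$. For given $i$ and $s$, this has probability
$$(1-1/T)^se^{-L-1}\ge\frac1{32enT}.$$
These events are disjoint in $s$ and independent in $i$. Hence $\mathbb P(E)\ge1-e^{-1/(256e)}>10^{-3}$.

On $E$, consider any round with $N_1^t=s$. There $\overline A_{i,1}/\sigma=-\Omega(L^{-1/2})$ and $\overline A_{i,2}/\sigma=O(\sqrt L)$, so the constraint of agent $i$ forces $\pi_2=\Omega(1/L)$. The constraint of agent 1 forces $\pi_2=O(\sqrt L/n)$. For large $n$ these conflict and P2 is infeasible. So arm 1 is pulled at most $s\le T/2$ times on $E$.

The expected regret is therefore at least $nT/8000$. The right side of (3) is $(8\sqrt2+o(1))\,n\sqrt T$, which is smaller when $T$ is large.

**Part 3.** Take $n=m=2$, $\sigma=1$ and $c=T^{-1/3}$. Use constant rewards with rows $A_1=(1,\frac14)$ and $A_2=(\frac c4,\frac12)$, and set $C_1=0$ and $C_2=c$.

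For large $T$, all radii after exploration are below $1/10$. Arm 1 then has the larger optimistic welfare, so P2 selects the smallest feasible $\pi_2$. If this is $0$, agent 2 falls short by $c/4$. Otherwise her constraint in P2 is tight, so $\langle A_2,\pi^t\rangle+w_t\le c/2$, and she falls short by at least $w_t\ge\sqrt{2L/T}$.

Hence $\mathcal R_{\rm FR}(T)=\Omega(\sqrt{T\log T})$, while the first term of (4) is $O(T^{5/12}\log T)$. So (4) cannot hold with $\kappa$ independent of $C_{\max}$. ∎
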